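# The Optimality Gap of Almost Separable Priors in Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior-data fitted network (PFN) whose prior couples the feature law with the labeling mechanism can converge to a wrong label law under misspecification. A natural safeguard is to draw most pretraining tasks from the separable prior with the same marginals. We determine what this safeguard achieves. Consider a baseline prior with well-specified labels whose features are misspecified by $\kappa$ nats per row. If coupled tasks are added without the safeguard, the possible limits of the pretraining target form a Kullback–Leibler ball of radius $\kappa$ around the truth. With the safeguard they form, up to the boundary, a max-divergence ball of the same radius, provided the label prior has redundancy $o(\sqrt n)$ and no atom at the truth. For slower label priors they form a third, explicit ball. Neither ball depends on the separable share. The target can even be inconsistent when every feature law is paired with the true mechanism with probability $0.999$. Hiding a few context labels while keeping their features restores consistency.

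## 1 Introduction

Prior-data fitted networks (PFNs; Müller et al., 2022; Nagler, 2023) are trained on tables simulated from a prior $\Pi$ over tasks. A task $p$ consists of a feature law $p_X$ and a label law $\eta(y\mid x)$. The prior is *separable* if the two are independent. For a context $d_n$ and a query $x$, Kobialka et al. (2026) distinguish the predictives

$$
\pi(y\mid x,d_n)=\int \eta(y\mid x)\,d\Pi(p\mid d_n,x),\qquad
\bar\pi(y\mid x,d_n)=\int \eta(y\mid x)\,d\Pi(p\mid d_n).
$$

They show that pretraining targets $\pi$ and that common priors are non-separable. Their Proposition 3 identifies the resulting *optimality gap*. Under a separable prior, the task closest to the truth in Kullback–Leibler (KL) divergence has the best supported label law. Under a non-separable prior, its label law can be arbitrarily bad.

Their counterexample contains the true feature law and the true label law but never pairs them, and their positive result uses only that the support is a product. Since separability gives up the benefit of unlabeled rows, they suggest pretraining on a range of coupling strengths. This raises the question: *How much of the guarantee for separable priors extends to priors that are mostly separable?*

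**Hedged priors**  Suppose that a share $1-\lambda$ of the tasks comes from the *separable sibling* $\Pi_X\otimes\Pi_{Y\mid X}$, the product of the marginals. The support is then a product, so the KL minimizer has the best label law. Moreover, no amount of feature evidence can lower the probability of a set of mechanisms below $1-\lambda$ times its prior value. One would expect the labels to decide in the end.

They need not. Let the true labels be fair coin flips, and ask how large the feature misspecification $\kappa$ must be for $\pi$ to converge to the constant prediction $0.9$. The table gives the answer and the general rule for a limit $\eta_1$ when the truth is $\eta_0$. Section 2 defines the terms.

| Prior | Possible limits, up to the boundary | Threshold in the example |
|---|---|---|
| not hedged | $\mathrm{KL}(\eta_0\Vert\eta_1)\le\kappa$ | $\log(5/3)$ |
| hedged, slow label prior | $J(\eta_0\Vert\eta_1)\le\kappa$ | $\log 2$ |
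| hedged, fast label prior | $R_\infty(\eta_0\Vert\eta_1)\le\kappa$ | $\log 5$ |
| separable | $\eta_1=\eta_0$ | $\infty$ |

The outer rows follow from classical arguments (Appendix B). The middle rows are our main results and hold for every $\lambda\in(0,1)$.

**Our contributions**

- We characterize the limits of $\pi$ under hedged priors by matching constructions and impossibility results. The answer changes when the redundancy of the label prior crosses $\sqrt n$.
- We show that inconsistency persists when the true mechanism has conditional prior probability close to one given every feature law. This failure requires label noise.
- We show that a hedged prior does give a consistent predictor if some context rows are passed without their labels.

## 2 Limits of the predictives under hedged priors

**Model and notation**  Features lie in $\mathbb R^d$, feature laws have Lebesgue densities, and the label set is finite. The context $D_n$ and the query row $(X,Y)$ are iid from $p_0=P\eta_0$, with feature law $P$ and label law $\eta_0$. Probabilities and expectations refer to this law. We identify label laws that agree $P$-almost everywhere.

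A label law is *noisy* if $\inf_{x,y}\eta(y\mid x)>0$. Except in Proposition 3(ii), we assume $b:=\inf\eta_0>0$. We write

$$
\mathrm{KL}(\eta\Vert\eta')=\mathbb E\sum_y\eta(y\mid X)\log\frac{\eta(y\mid X)}{\eta'(y\mid X)},\qquad
R_\infty(\eta\Vert\eta')=\mathbb E\log\max_y\frac{\eta(y\mid X)}{\eta'(y\mid X)}.
$$

The *risk* of a predictor $q$ is $\mathbb E\,\mathrm{KL}(\eta_0\Vert q(\cdot\mid\cdot,D_n))$. We write $q\to\eta$ if $\mathbb E\,\mathrm{TV}(q(\cdot\mid X,D_n),\eta(\cdot\mid X))\to0$.

For a feature prior $\Gamma$, a label prior $\Lambda$ and a table $d$, define

$$
A_\Gamma(d)=\int\prod_i\frac{p_X(x_i)}{P(x_i)}\,d\Gamma(p_X),\qquad
B_\Lambda(d)=\int\prod_i\frac{\eta(y_i\mid x_i)}{\eta_0(y_i\mid x_i)}\,d\Lambda(\eta).
$$

Throughout, we fix a separable *baseline* $\Gamma\otimes\Lambda$ with misspecified features and well-specified labels:

$$
-\tfrac1n\log A_\Gamma(D_n)\to\kappa\in(0,\infty)\ \text{ in }L^1,\qquad
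\rho_n:=-\mathbb E\log B_\Lambda(D_n)=o(n). \tag{1}
$$

If $\Gamma$ has finite support, $\kappa$ is the smallest divergence $\mathrm{KL}(P\Vert p_X)$ in that support. We call $\rho_n$ the *redundancy*.

**Definition 1 (Hedged prior).** Fix $\lambda\in(0,1)$. A prior $\Pi$ is a *perturbation* of the baseline if $\Pi\ge(1-\lambda)\,\Gamma\otimes\Lambda$. It is *hedged* if, in addition,

$$
\Pi\ge(1-\lambda)\,\Pi_X\otimes\Pi_{Y\mid X}.
$$

Every mixture of a prior with its separable sibling has this form, with the sibling as baseline. Our constructions allow the baseline to be prescribed in advance.

**Definition 2 (Fast and slow label priors).** The prior $\Lambda$ is *fast* if $\rho_n=o(\sqrt n)$ and $\Lambda(\{\eta_0\})=0$. It is *slow* if $n^{-1/2}\log B_\Lambda(D_n)\to-\infty$ in probability.

Regular parametric priors are fast, since $\rho_n=O(\log n)$ (Clarke & Barron, 1990). Appendix B gives examples of both kinds. Section 2.3 treats an atom at $\eta_0$.

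### 2.1 Fast label priors

For a fast label prior, hedging replaces the KL divergence by the max-divergence (proof in Appendix A.3).

**Proposition 1.** *Let $\Lambda$ be fast.*

*(i) For all noisy $\eta_1,\eta_2\ne\eta_0$ with $R_\infty(\eta_0\Vert\eta_1)<\kappa$, there is a hedged prior under which $\pi\to\eta_1$ and $\bar\pi\to\eta_2$. It adds countably many feature laws to the baseline, each with $\mathrm{KL}(P\Vert p_X)>\kappa$.*

*(ii) If $\pi\to\eta_1$ under a hedged prior, then $R_\infty(\eta_0\Vert\eta_1)\le\kappa$.*

The construction rounds a log likelihood. Let $H$ be the log likelihood ratio of $\eta_1$ against $\eta_0$, shifted by a function of the features so that every row adds a positive amount. We build a coupled component whose marginal likelihood is that of $P\eta_1$ times $e^{-\lceil H\rceil}$, where $\lceil\cdot\rceil$ rounds up to a grid with slowly growing gaps.

Between grid points this factor is constant, so the component predicts $\eta_1$. Given the features, its label log likelihood trails that of $\eta_0$ by at most about one gap. The separable part pays a diverging cost for learning $\eta_0$ and never overtakes it. The smallest shift that makes $H$ monotone has mean $R_\infty(\eta_0\Vert\eta_1)$, and part (ii) shows that no other construction is cheaper.

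### 2.2 Slow label priors

The scale $\sqrt n$ is a true threshold. Define

$$
J(\eta_0\Vert\eta_1)=\inf_{\eta\text{ noisy}}\max\Big\{R_\infty(\eta_0\Vert\eta),\ \mathrm{KL}(\eta_0\Vert\eta_1)+R_\infty(\eta_1\Vert\eta)\Big\}. \tag{2}
$$

Then $\mathrm{KL}\le J\le R_\infty$, where the upper bound follows by taking $\eta=\eta_1$. For label laws that do not depend on $x$,

$$
J(\eta_0\Vert\eta_1)=\log\sum_y\max\big\{\eta_0(y),\,e^{\mathrm{KL}(\eta_0\Vert\eta_1)}\eta_1(y)\big\}. \tag{3}
$$

This divergence governs the slow regime (proof in Appendix A.4).

**Proposition 2.** *Let $\Lambda$ be slow, and let $\eta_1,\eta_2\ne\eta_0$ be noisy.*

*(i) If $J(\eta_0\Vert\eta_1)<\kappa$, the conclusion of Proposition 1(i) holds.*

*(ii) If $\pi\to\eta_1$ under a hedged prior, then $J(\eta_0\Vert\eta_1)\le\kappa$.*

### 2.3 Positive mass on the true mechanism

The most favorable label prior already knows the answer. Even then, a small coupled component can prevent consistency (proof in Appendix A.5).

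**Proposition 3.** *Let $\Lambda=\delta_{\eta_0}$, and consider hedged priors with $\Pi\ge(1-\lambda)\,\Pi_X\otimes\delta_{\eta_0}$.*

*(i) If $\eta_0$ is noisy, one such prior satisfies*

$$
\liminf_{n\to\infty}\mathbb E\,\mathrm{TV}\big(\pi(\cdot\mid X,D_n),\eta_0(\cdot\mid X)\big)>0.
$$

*(ii) If $\eta_0$ is deterministic, every such prior satisfies*

$$
\mathbb E[1-\pi(Y\mid X,D_n)]\le\frac{\lambda}{(1-\lambda)(n+1)}.
$$

### 2.4 What does a separable share buy?

For fast and slow label priors, any positive separable share shrinks the set of possible limits. Raising the share from $0.1\%$ to $99.9\%$ does not shrink it further. The set collapses to the truth only at exact separability.

The context-updated predictive $\bar\pi$ has no protection at all: for every $\kappa>0$, it can converge to any wrong noisy law. In particular, the predictive gap $\pi-\bar\pi$ need not vanish. This is compatible with the consistency result of Kobialka et al. (2026), which assumes Hellinger concentration of the posterior. A separable share cannot replace that assumption.

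## 3 Consequences for prior design and prediction

**Size of the remaining error**  For a fast label prior, Proposition 1(ii) and Jensen's inequality give

$$
\mathbb E\,\mathrm{TV}\big(\eta_0(\cdot\mid X),\eta_1(\cdot\mid X)\big)\le1-e^{-\kappa}.
$$

Without hedging, an error of order $\sqrt\kappa$ is possible. Hedging therefore helps when the features are only mildly misspecified.

For larger $\kappa$ it helps little. With binary labels and $\kappa>\log2$, Proposition 1(i) permits a limit that gives probability slightly above $1/2$ to the less likely label at every $x$.

**Convex feature priors**  If no mixture of the feature laws of $\Pi$ is closer to $P$ than $\kappa$ in KL divergence, the risk of $\pi$, averaged over context sizes, tends to zero (Appendix B). The failure thus requires feature laws that fit poorly one at a time but better on average.

**Hiding labels**  Let $\pi^{(k)}$ be the Bayes predictive when the last $k$ context rows are given without their labels. This is the type of target on which SemiTabICL is trained (Kobialka et al., 2026). Averaging over $k$ removes the dependence on $\kappa$ (proof in Appendix A.6).

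**Proposition 4.** *For every hedged prior and $1\le s\le n+1$, the predictor $\frac1s\sum_{k<s}\pi^{(k)}$ has risk at most*

$$
\frac{\rho_{n+1}+2\log\frac1{1-\lambda}}{s}.
$$

For a regular parametric label prior, hiding at most $(\log n)^2$ labels therefore gives consistency. The features of these rows must be kept. Deleting the rows only shortens the context and leaves the wrong limit in place.

## 4 Discussion

The guarantee for separable priors does not extend to almost separable ones, although the statement about the KL minimizer does. What remains is a weaker guarantee that is independent of the separable share and depends on how quickly the label prior learns. A network that accepts unlabeled rows can recover consistency at prediction time, which gives a second reason to pretrain on such rows.

**Limitations**  Our priors are worst-case constructions. They depend on the true law and have rapidly oscillating feature densities. We study the exact pretraining target and make no claim about production priors or trained networks. The characterizations concern convergent predictives. They leave open the boundaries of the balls and label priors that are neither fast nor slow.

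## A Auxiliary results and proofs

### A.1 Preliminaries

For a prior $\Pi$ and a table $d$ with rows $z_i=(x_i,y_i)$, write

$$
M(d)=M_\Pi(d)=\int\prod_i\frac{p(z_i)}{p_0(z_i)}\,d\Pi(p),\qquad A=A_{\Pi_X}.
$$

Let $m(x\mid d)$ be the posterior mean of $p_X(x)$, and let $D^y$ be $D_n$ with the row $(X,y)$ appended. Then

$$
\sum_{y_1,\dots,y_n}M(d)\prod_i\eta_0(y_i\mid x_i)=A(d),\qquad
\pi(y\mid X,D_n)\propto\eta_0(y\mid X)\,M(D^y). \tag{4}
$$

The law of $D^y$ is at most $1/b$ times that of $D_{n+1}$. Statements in probability therefore pass from $D_{n+1}$ to every $D^y$.

A hedged prior satisfies $\Pi_X\ge(1-\lambda)\Gamma$ and $\Pi_{Y\mid X}\ge(1-\lambda)\Lambda$. Hence

$$
M\ge(1-\lambda)^2A\,B_\Lambda,\qquad K_n:=-\mathbb E\log A(D_n)\le\kappa n+o(n). \tag{5}
$$

We have $K_0=0$, and $K_n$ is nondecreasing by Jensen's inequality.

We often use Markov's inequality in the following form. If $Z\ge0$ and $\mathbb EZ\le1$, then $\Pr(\log Z>t)\le e^{-t}$, and so $\mathbb E(\log Z)_+\le1$. In particular, $\mathbb E|\log B_\Lambda(D_n)|\le\rho_n+2$.

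### A.2 Priors with a prescribed marginal likelihood

Call a measurable function $W\ge0$ of finite tables a *survival function* if it is invariant under row permutations, satisfies $W(\emptyset)=1$, and never increases when a row is appended.

**Lemma A.1.** *Let $\mu=P\eta$ and $\nu=P\eta_2$ for noisy $\eta,\eta_2$. Let $W$ be a survival function with $W(d_n)\le e^{-\tau n}$ for some $\tau>0$, and let $\delta\in(0,1)$. There is a prior $\Xi$ on tasks $p_1,p_2,\ldots\ll\mu$ with the following properties.*

*(a) The function $f(d)=\int\prod_i\frac{dp}{d\mu}(z_i)\,d\Xi(p)$ satisfies $\mu^n(|f-W|>\delta^n)\le\delta^n$ for all $n\ge1$.*

*(b) Outside a set $E_j$ of rows, $p_j=\varepsilon_j\nu$. Here $0<\varepsilon_j\le\delta$, $\mu(E_j)\le\delta$ and $\mu(E_j)\to0$.*

*Proof.* **Layers.** For $N\ge0$, put $\omega_N=e^{-\tau N}-e^{-\tau(N+1)}$ and

$$
W_N=\omega_N^{-1}\big(\min\{W,e^{-\tau N}\}-\min\{W,e^{-\tau(N+1)}\}\big).
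$$

Each $W_N$ is a survival function that vanishes on tables with more than $N$ rows. Also $\sum_N\omega_N=1$ and $\sum_N\omega_NW_N=W$.

It suffices to find, for each $N$, a finitely supported prior that satisfies the bounds in (a) and (b) for $W_N$, with $\zeta=2^{-N-1}\delta$ in place of $\delta$. Mixing these priors with weights $\omega_N$ and taking a union bound then proves the lemma. Fix $N$.

**Cells.** Partition the row space, up to a null set, into $k$ cells of positive $\mu$-measure. For a set $S$ of cells, let $\overline W(S)$ be the mean of $W_N$ when one row is drawn independently from $\mu$ conditioned on each cell in $S$. This mean is nonincreasing in $S$. Let $W^*(d)=\overline W(S)$ if the rows of $d$ lie in distinct cells that form $S$, and $W^*(d)=0$ otherwise.

Since $\mu$ is atomless, there are refining partitions that generate the Borel sets and whose largest cell mass tends to zero. By martingale convergence, we can fix a partition with

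$$
\mu^n\big(|W^*-W_N|>\zeta^n/2\big)\le\zeta^n/2\qquad(1\le n\le N).
$$

For $n>N$, both functions vanish.

**Digits.** Let $s=2^k-1$ and let $L\ge2$ be an integer. Split each cell into $L^s$ subcells of equal mass, indexed by $\mathbb Z_L^s$. A row $z$ then has one digit $\xi_F(z)\in\mathbb Z_L$ for each nonempty set $F$ of cells. Given the cell, these digits are independent and uniform under $\mu$.

Draw $U$ uniformly from $(0,1)$. Given $U$, draw the vectors $(a_{F,C})_C\in\mathbb Z_L^k$ independently over $F$ and uniformly, subject to

$$
\sum_{C\in F}a_{F,C}=0\qquad\text{whenever }\overline W(F)<U.
$$

Let $E$ be the union, over the cells $C$, of the subcell of $C$ with digits $(a_{F,C})_F$. The random task has $\mu$-density $u=L^s\mathbf 1_E$. We claim that its marginal likelihood $f$ satisfies $\mu^n(f\ne W^*)\le1/L$ for all $n$.

Condition on the cells of the $n$ rows. If two rows share a cell, then $f=0$ unless they also share a subcell, which has probability at most $1/L$.

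Otherwise the rows occupy a set $S$ of distinct cells. Given $U$, the prior mean of $\prod_iu(z_i)$ is a product over $F$. The factor of $F$ equals $1$ if $F$ is unconstrained or $F\not\subseteq S$. For a constrained $F\subseteq S$, it vanishes unless the $F$-digits of the rows in $F$ sum to zero.

If $U\le\overline W(S)$, no $F\subseteq S$ is constrained, and the product is $1$. If $U>\overline W(S)$, then $S$ is constrained, and the product vanishes unless $\sum_i\xi_S(z_i)=0$. This event does not involve $U$ and has probability $1/L$. Outside it, $f=\overline W(S)$, which proves the claim.

**Positive densities and long tables.** Replace $u$ by $u_\varepsilon=(1-\varepsilon)u+\varepsilon\,d\nu/d\mu$ with $0<\varepsilon\le1/L$, and call the new marginal likelihood $f_\varepsilon$. We have $\int\sqrt{u_\varepsilon}\,d\mu\le2L^{-1/2}$, and there are at most $L^{sk}$ tasks. For $n\ge n_0:=\max\{4sk,N+1\}$, subadditivity of the square root gives

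$$
\int\sqrt{f_\varepsilon}\,d\mu^n\le L^{sk}(2L^{-1/2})^n\le(2L^{-1/4})^n.
$$

The number $n_0$ does not depend on $L$. Choose $L$ with $2L^{-1/4}\le\zeta^{3/2}$ and $1/L\le\zeta^{n_0}/2$. Markov's inequality then gives (a) for $n\ge n_0$, where $W_N=0$.

Since $u$ and $d\nu/d\mu$ are bounded, we can next choose $\varepsilon$ so that $|f_\varepsilon-f|\le\zeta^{n_0}/2$ on all shorter tables. This gives (a) for $n<n_0$. The bounds in (b) hold because $\varepsilon$ and $\mu(E)$ are at most $1/L\le\zeta$. ∎

The next lemma places $\Xi$ inside a hedged prior. A tilde denotes multiplication by $\prod_ie^{c(x_i)}$, which does not affect the proportionality in (4).

**Lemma A.2.** *Let $\eta$ and $\eta_2\neq\eta_0$ be noisy. Let $c$ be a bounded function with $\mathbb Ec(X)<\kappa$ and*

$$
h(x,y):=c(x)+\log\frac{\eta(y\mid x)}{\eta_0(y\mid x)}\ge\tau>0.
$$

*Put $H(d)=\sum_ih(z_i)$. Let $W\le e^{-H}$ be a survival function, and set $\Phi=We^H$ and $\alpha=\lambda/3$. Then there are $\gamma>0$ and a hedged prior $\Pi\ge(1-\lambda)\Pi_X\otimes\Lambda$ such that*

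$$
\widetilde M(D_n)=\alpha^2\Phi(D_n)+a\,B_\Lambda(D_n)+O_P(e^{-\gamma n}). \tag{6}
$$

*Here $a\ge0$ depends only on the features, and $\Pr(a\le3)\to1$. The prior adds countably many feature laws, each with $\mathrm{KL}(P\Vert p_X)>\kappa$.*

*If also $\log\Phi(D_n)=o_P(n)$ and $B_\Lambda(D_n)=o_P(\Phi(D_n))$, then $\bar\pi\to\eta_2$ and*

$$
\pi(y\mid X,D_n)\propto\eta_0(y\mid X)\,\Phi(D^y)\,(1+o_P(1)). \tag{7}
$$

*Proof.* Take $\Xi$ from Lemma A.1, with $\delta$ small enough that $\delta':=\delta\max\{\sup e^h,1/\inf\eta\}\le1/2$. Two more smallness conditions appear below.

We have $\widetilde M_\Xi=fe^H$. A set of tables of $\mu^n$-measure at most $\delta^n$ projects to a set of feature tuples of $P^n$-measure at most $(\delta')^n$. With probability tending to one, therefore,

$$
|\widetilde M_\Xi-\Phi|\le2^{-n}\quad\text{for all labelings of the observed features.}
$$

On this event, (4) and $\Phi\le1$ give $\widetilde A_{\Xi_X}(D_n)\le2$. Moreover, $\widetilde A_\Gamma(D_n)\to0$ in probability by (1), because $\mathbb Ec<\kappa$.

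Outside a feature set of $P$-measure at most $\delta'$, the task $p_j$ has feature density $\varepsilon_jP$ and label law $\eta_2$. The exceptional set contributes at least $-1$ to the feature divergence. Hence $\mathrm{KL}(P\Vert p_{j,X})\ge\frac12\log(1/\delta)-1$, which exceeds $\kappa$ for small $\delta$.

Choose a set $G$ of rows with $\nu(G)-p_0(G)=4\beta>0$, and require $\delta'\le2\beta$. Every label law $\eta'$ of $\Xi$ then has $(P\eta')(G)\ge p_0(G)+2\beta$. Let $T_n$ be the event that the fraction of rows in $G$ is at most $p_0(G)+\beta$. Then $\Pr(T_n)\to1$, and Hoeffding's inequality gives

$$
\mathbb E\big[B_{\Xi_{Y\mid X}}(D_n)\mathbf 1_{T_n}\big]=\int(P\eta')^n(T_n)\,d\Xi_{Y\mid X}(\eta')\le e^{-2\beta^2n}.
$$

Now set

$$
\Pi'=(1-\alpha)\,\Gamma\otimes\Lambda+\alpha\,\Xi,\qquad
\Pi=(1-\alpha)\,\Pi'_X\otimes\Pi'_{Y\mid X}+\alpha\,\Pi'.
$$

These priors have the same marginals. Since $(1-\alpha)^3\ge1-\lambda$, the prior $\Pi$ is hedged and dominates $(1-\lambda)\Pi_X\otimes\Lambda$.

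The measure $\Pi-\alpha^2\Xi$ is a combination, with coefficients in $[0,1]$, of the four products of $\Gamma$ or $\Xi_X$ with $\Lambda$ or $\Xi_{Y\mid X}$. For a product prior, $M$ is the product of the corresponding $A$ and $B$. The estimates above thus give (6).

Under the additional conditions, $\widetilde M(D_n)=\alpha^2\Phi(D_n)(1+o_P(1))$. This gives (7) and shows that the posterior weight of the component $\alpha^2\Xi$ tends to one. Each fixed $p_j$ has vanishing posterior weight: its rescaled likelihood ratio decays exponentially, because $\mathrm{KL}(p_0\Vert p_j)>\kappa>\mathbb Ec$. Since $\mu(E_j)\to0$, it follows that $\bar\pi\to\eta_2$. ∎

### A.3 Proof of Proposition 1

*Proof of (i).* Apply Lemma A.2 with $\eta=\eta_1$ and

$$
c(x)=\tau+\log\max_y\frac{\eta_0(y\mid x)}{\eta_1(y\mid x)},\qquad 0<\tau<\kappa-R_\infty(\eta_0\Vert\eta_1).
$$

Then $\min_yh(x,y)=\tau$ for all $x$, and $h^*:=\sup h<\infty$. Since $\eta_1\ne\eta_0$, the variable $h(X,Y)$ is not constant.

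For an unbounded grid $0=t_0<t_1<\cdots$, let $\lceil u\rceil$ be the smallest grid point that is at least $u$. Set $W=e^{-\lceil H\rceil}$. This is a survival function, and $\Phi=e^{H-\lceil H\rceil}$. Let $\mathcal G_n$ be the event that $[H(D_n),H(D_n)+h^*]$ contains no grid point. On $\mathcal G_n$,

$$
\eta_0(y\mid X)\,\Phi(D^y)=\Phi(D_n)\,e^{c(X)}\,\eta_1(y\mid X). \tag{8}
$$

By the Berry–Esseen theorem, $H(D_n)$ lies in any given interval of length $h^*$ with probability at most $C/\sqrt n$, where $C$ depends only on the law of $h$. By Chebyshev's inequality, it lies within $\sqrt{gn}$ of its mean except with probability $(h^*)^2/g$. If all but finitely many grid gaps are at least $g$, this window contains at most $2\sqrt{n/g}+O(1)$ grid points. Therefore

$$
\limsup_n\Pr(\mathcal G_n^c)\le (h^*)^2/g+2C/\sqrt g. \tag{9}
$$

Since $\Lambda(\{\eta_0\})=0$, the strong law of large numbers makes $\int(P\eta')^\infty d\Lambda(\eta')$ singular to $p_0^\infty$. Hence $B_\Lambda(D_n)\to0$ almost surely. Choose $g_n\uparrow\infty$ with $g_0=1$ so slowly that $g_n=o(n)$ and $e^{g_n}B_\Lambda(D_n)\to0$ in probability.

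Define $t_{j+1}=t_j+g_{n(j)}$, where $n(j)$ is the least integer with $n(j)h^*\ge t_j$. Since $H(D_n)\le nh^*$, we have $\Phi(D_n)\ge e^{-g_n}$. The additional conditions of Lemma A.2 therefore hold. The gaps diverge, so $\Pr(\mathcal G_n)\to1$ by (9). Equations (7) and (8) give $\pi\to\eta_1$. ∎

*Proof of (ii).* Assume $0<s<R_\infty(\eta_0\Vert\eta_1)$. We show that $s\le\kappa$. Let $y^*(x)$ maximize $\eta_0(y\mid x)/\eta_1(y\mid x)$, and put $r=\lfloor\sqrt n\rfloor$. For $j\le r$, let $D_{n,j}$ be $D_n$ followed by $j$ rows with fresh features $X_{n+i}\sim P$ and labels $y^*(X_{n+i})$.

We first show that these tables still look typical. Put $w(x,y)=\mathbf 1\{y=y^*(x)\}/\eta_0(y\mid x)$, so that $\mathbb Ew=1$ and $\mathbb Ew^2\le1/b$. After a random permutation, $D_{n,j}$ has density

$$
Q=\binom{n+j}{j}^{-1}\sum_{|T|=j}\prod_{i\in T}w(z_i)
$$

with respect to $p_0^{n+j}$. For independent uniform $j$-subsets $T,T'$,

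$$
\mathbb EQ^2\le\mathbb E\,b^{-|T\cap T'|}
=\sum_l\Big(\frac1b-1\Big)^l\,\mathbb E\binom{|T\cap T'|}{l}
\le\sum_l\frac{1}{l!}\Big(\frac{j^2}{bn}\Big)^l\le e^{1/b}.
$$

By Cauchy–Schwarz, permutation-invariant events with vanishing probability under $D_{n+j}$ also have vanishing probability under $D_{n,j}$, uniformly in $j\le r$. Hence $\log B_\Lambda(D_{n,r})=o_P(r)$ and

$$
\max_{j\le r}\mathbb E\,\mathrm{TV}\big(\pi(\cdot\mid X,D_{n,j}),\eta_1(\cdot\mid X)\big)\to0.
$$

With $y_j^*=y^*(X_{n+j})$, the chain rule gives

$$
\log\frac{M(D_{n,r})}{M(D_n)}
=\sum_{j=1}^r\log\frac{m(X_{n+j}\mid D_{n,j-1})}{P(X_{n+j})}
+\sum_{j=1}^r\log\frac{\pi(y_j^*\mid X_{n+j},D_{n,j-1})}{\eta_0(y_j^*\mid X_{n+j})}.
$$

The first sum is at most $O_P(1)$, since its exponential has mean at most one. In the second, replace $\pi$ by $\pi+\varepsilon$. The map $u\mapsto\log(u+\varepsilon)$ is Lipschitz, so the sum is at most

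$$
r\,\mathbb E\log\frac{\eta_1(y^*(X)\mid X)+\varepsilon}{\eta_0(y^*(X)\mid X)}+o_P(r).
$$

For small $\varepsilon$, this expectation is below $-s$ by monotone convergence.

By (4), $M(D_n)/A(D_n)$ has mean one. Together with (5), this yields

$$
V:=\log\frac{A(D_{n,r})}{A(D_n)}
\le\log\frac{M(D_{n,r})}{M(D_n)}+\log\frac{M(D_n)}{A(D_n)}-\log B_\Lambda(D_{n,r})+O(1)\le-sr
$$

with probability tending to one.

The function $A$ ignores labels, so $\mathbb EV=K_n-K_{n+r}$ and $\mathbb Ee^V\le1$. Thus $K_{n+r}-K_n\ge sr(1-o(1))-1$. Iterating $n\mapsto n+\lfloor\sqrt n\rfloor$ gives $\limsup K_n/n\ge s$. By (5), $s\le\kappa$. ∎

### A.4 Proof of Proposition 2

Write $\ell=\mathrm{KL}(\eta_0\Vert\eta_1)$.

*Proof of (i).* Choose a noisy $\eta$ and $\kappa'<\kappa$ such that both terms in (2) are below $\kappa'$. Put

$$
c(x)=\tau+\log\max_y\frac{\eta_0(y\mid x)}{\eta(y\mid x)},\qquad
c'(x)=\tau'+\log\max_y\frac{\eta_1(y\mid x)}{\eta(y\mid x)},
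$$

with $\tau,\tau'>0$ chosen so that $\mathbb Ec=\ell+\mathbb Ec'=\kappa'$. Define $h$ and $H$ as in Lemma A.2. Let $h'=c'+\log(\eta/\eta_1)\ge0$, with sum $H'$. The difference $h-h'=c-c'+\log(\eta_1/\eta_0)$ is bounded and has mean zero.

Because $\Lambda$ is slow, there is a nondecreasing sequence $g_n$ with $g_0=0$ and $\sqrt n\ll g_n\ll n$ such that $e^{2g_n}B_\Lambda(D_n)\to0$ in probability. On tables with $n$ rows, set

$$
W=\exp\big(-\max\{H,\,H'+g_n\}\big),\qquad\text{so that}\qquad
\Phi=\min\{1,\,e^{H-H'-g_n}\}.
$$

This $W$ is a survival function. With probability tending to one, $|H-H'|<g_n$, and then $\Phi=e^{H-H'-g_n}\ge e^{-2g_n}$. Lemma A.2 applies with its additional conditions. Since $\eta_0e^{h-h'}$ is proportional in $y$ to $\eta_1$, (7) gives $\pi\to\eta_1$. ∎

*Proof of (ii).* We will obtain the law $\eta$ in (2) from averaged posterior means. Fix a measurable labeling $y(\cdot)$ and a function $\phi>0$ with bounded logarithm. Put

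$$
\psi(p)=\int\phi(x)\,p(x,y(x))\,dx,\qquad
\psi_n=\int\psi(p)\,d\Pi(p\mid D_n),
$$

and $v_i=\mathbb E\log[\phi(X)\,\eta_i(y(X)\mid X)]$ for $i=0,1$. We claim that

$$
\liminf_N\frac1N\sum_{n\le N}\mathbb E\psi_n\ge e^{-\kappa}\max\{e^{v_0},\,e^{v_1+\ell}\}. \tag{10}
$$

**An averaging step.** Suppose that $Z_n\ge0$ and $\Pr(Z_n\ge e^{V_n})\to1$, where the $V_n$ are integrable and have uniformly integrable positive parts. For every real $v$, the inequality $e^{V}\ge e^v(1+V-v)$ gives

$$
\mathbb EZ_n\ge e^v(1+\mathbb EV_n-v)-o(1).
$$

Hence, if the averages of $\mathbb EV_n$ have lower limit at least $v$, those of $\mathbb EZ_n$ have lower limit at least $e^v$.

**The second term of (10).** Let $(X,Y)$ be row $n+1$ and put

$$
Z_n=\phi(X)\frac{m(X\mid D_n)}{P(X)}\pi(y(X)\mid X,D_n)
=\frac{M(D_{n+1})}{M(D_n)}\,\phi(X)\,\eta_0(Y\mid X)\,\frac{\pi(y(X)\mid X,D_n)}{\pi(Y\mid X,D_n)}.
$$

Then $\mathbb EZ_n\le\mathbb E\psi_n$. Since $\pi\to\eta_1$ and $\eta_1$ is noisy, the averaging step applies with

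$$
V_n=\log\frac{M(D_{n+1})}{M(D_n)}+\log\frac{\phi(X)\,\eta_0(Y\mid X)\,\eta_1(y(X)\mid X)}{\eta_1(Y\mid X)}-\varepsilon.
$$

The first terms telescope, and $\mathbb E\log M(D_N)\ge-\kappa N-o(N)$ by (1) and (5). The second term has mean $v_1+\ell$. Letting $\varepsilon\to0$ proves this part of (10).

**The first term of (10).** Fix $0<\delta<b/2$ and write

$$
\eta_0(y\mid x)=\delta\,\mathbf 1\{y=y(x)\}+(1-\delta)\,\eta_\delta(y\mid x).
$$

The $\chi^2$ bound gives $\mathrm{KL}(\eta_\delta\Vert\eta_0)\le4\delta^2/b$. Generate $D_n$ by marking each row with probability $\delta$, independently of the other rows and of the features. Marked rows get the label $y(x)$, and the others get a label from $\eta_\delta$. Let $D'$ be the table of unmarked rows.

By (4), $\frac{M(D')}{A(D')}\prod_{D'}\frac{\eta_0}{\eta_\delta}$ has mean one. Therefore

$$
\log M(D')\le\log A(D')+4\delta^2n/b+o_P(n).
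$$

For fixed $t>0$, let $M_t$ be $M$ with the integral restricted to $\{\psi\le t\}$. Given $D'$ and the marks,

$$
\frac{M_t(D_n)}{M(D')}\prod_{i\text{ marked}}\frac{\phi(X_i)\,\eta_0(y(X_i)\mid X_i)}{t}
$$

has mean at most one, because each marked row contributes a factor of at most $\psi(p)/t$ for the task $p$. Therefore

$$
\log M_t(D_n)\le\log M(D')+\delta n(\log t-v_0)+o_P(n).
$$

Finally, (5) gives $\log M(D_n)\ge\log A(D_n)-o_P(n)$. With $S_n=\frac1{\delta n}\log\frac{A(D_n)}{A(D')}$, the three bounds combine to

$$
\log\Pi(\psi\le t\mid D_n)\le\delta n\big(\log t-v_0-S_n+4\delta/b+o_P(1)\big). \tag{11}
$$

Now put $V_n=\min\{S_n,0\}+v_0-4\delta/b-3\varepsilon$, which is bounded above. Apply (11) to the finitely many $t$ with $\log t\in\varepsilon\mathbb Z\cap[\log\varepsilon,v_0]$. If $e^{V_n}>\varepsilon$, one of them satisfies $V_n+\varepsilon\le\log t\le V_n+2\varepsilon$. For this $t$, the right side of (11) is at most $\delta n(-\varepsilon+o_P(1))$, so $\psi_n\ge t(1-o_P(1))$. Hence $\Pr(\psi_n+\varepsilon\ge e^{V_n})\to1$.

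It remains to average $\mathbb EV_n$. The ratio $A(D_n)/A(D')$ has mean at most one, so $\mathbb E\min\{S_n,0\}\ge\mathbb ES_n-1/(\delta n)$. Moreover,

$$
-\sum_{n\le N}\mathbb ES_n
\le\sum_{i\le N}\frac{K_i-K_{i-1}}{\delta i}\sum_{n\ge i}\Pr\big(\mathrm{Bin}(n,1-\delta)<i\big)
=\frac{K_N}{1-\delta}.
$$

The inner sum is the expected number of failures before the $i$th success, which equals $i\delta/(1-\delta)$. By (5), the averaging step applies with $v=v_0-\kappa/(1-\delta)-4\delta/b-3\varepsilon$. Letting $\varepsilon,\delta\to0$ completes the proof of (10).

**Conclusion.** Fix $\varepsilon>0$. Partition the feature space, up to a $P$-null set, into finitely many cells $C$ of positive probability on which every $\log\eta_i(y\mid\cdot)$, $i=0,1$, varies by at most $\varepsilon$. Along a subsequence,

$$
\frac1N\sum_{n\le N}\mathbb E\int p(C\times\{y\})\,d\Pi(p\mid D_n)\to q(C,y)
$$

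for all $C$ and $y$, and $\sum_{C,y}q(C,y)\le1$.

If $\phi$ and $y(\cdot)$ are constant on cells, (10) bounds $\sum_C\phi_C\,q(C,y_C)$ from below by a positive constant times $\prod_C\phi_C^{P(C)}$. Letting one $\phi_C$ grow shows that $q>0$. Define the noisy law $\eta(y\mid x)=q(C,y)/\sum_{y'}q(C,y')$ for $x\in C$, uniform on the null set, and take $\phi(x)=1/\eta(y(x)\mid x)$. Then $\sum_C\phi_C\,q(C,y_C)\le1$, so (10) gives

$$
\mathbb E\log\frac{\eta_0(y(X)\mid X)}{\eta(y(X)\mid X)}\le\kappa,\qquad
\ell+\mathbb E\log\frac{\eta_1(y(X)\mid X)}{\eta(y(X)\mid X)}\le\kappa.
$$

Maximizing each expression over cellwise constant labelings shows that both terms in (2) are at most $\kappa+\varepsilon$. Hence $J(\eta_0\Vert\eta_1)\le\kappa$. ∎

### A.5 Proof of Proposition 3

*Proof.* (i) Choose a noisy $\eta_1\neq\eta_0$ with $R_\infty(\eta_0\Vert\eta_1)<\kappa$, and let $\eta_2=\eta_1$. Use the construction of Appendix A.3 with the grid $t_j=jg$. By (9), we can fix $g$ so that $\liminf\Pr(\mathcal G_n)\ge1/2$.

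Now $B_\Lambda=1$ and $\Phi\ge e^{-g}$. On $\mathcal G_n$, equations (4), (6) and (8) give

$$
\pi(y\mid X,D_n)\propto\alpha^2\Phi(D_n)e^{c(X)}\,\eta_1(y\mid X)+a\,\eta_0(y\mid X)+o_P(1).
$$

Since $c\ge0$ and $\Pr(a\le3)\to1$, the mixture weight of $\eta_1$ is at least $\theta=\alpha^2e^{-g}/(\alpha^2e^{-g}+3)$ outside an event of vanishing probability. The event $\mathcal G_n$ is independent of $X$. The lower limit is therefore at least $\frac\theta2\,\mathbb E\,\mathrm{TV}(\eta_1(\cdot\mid X),\eta_0(\cdot\mid X))>0$.

(ii) Given all $n+1$ features, the true label vector has prior conditional probability at least $1-\lambda$. Let $q_i$ be the conditional probability of the vectors that differ from it exactly in row $i$. Then $\sum_iq_i\le\lambda$. When row $i$ is the query, the predictive gives mass at most $q_i/(1-\lambda)$ to wrong labels. Averaging over $i$ and using exchangeability proves the bound. ∎

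### A.6 Proof of Proposition 4

*Proof.* Given the $n+1$ features, the prior's law of the labels has likelihood ratio $M/A$ against their true law. By (5), the expected KL divergence from the true law is at most $\rho_{n+1}-2\log(1-\lambda)$.

The chain rule writes this divergence as a sum of $n+1$ nonnegative terms. Term $i$ is the risk of predicting label $i$ from all features and the first $i-1$ labels. By exchangeability, it equals the risk of $\pi^{(n+1-i)}$. Keep the last $s$ terms and use convexity of the KL divergence. ∎

## B Further remarks

**Perturbations without hedging**  Every perturbation satisfies $M\ge(1-\lambda)A_\Gamma B_\Lambda$. As in Barron (1987), the chain rule gives

$$
\sum_{n<N}\Big(\mathbb E\,\mathrm{KL}\big(\eta_0\Vert\pi(\cdot\mid\cdot,D_n)\big)+\mathbb E\,\mathrm{KL}\big(P\Vert m(\cdot\mid D_n)\big)\Big)
=-\mathbb E\log M(D_N)\le\kappa N+o(N).
$$

By Fatou's lemma, every limit of $\pi$ satisfies $\mathrm{KL}(\eta_0\Vert\eta_1)\le\kappa$. Conversely, suppose that $\eta_1$ is noisy and the inequality is strict. Under $(1-\lambda)\Gamma\otimes\Lambda+\lambda\delta_{P\eta_1}$, the added atom dominates $M$ exponentially, so $\pi\to\eta_1$. The same display proves the claim about convex feature priors, since $m(\cdot\mid D_n)$ is a mixture of feature laws.

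**Separable perturbations**  Here $\pi^{(k)}$ is the ordinary predictive based on $n-k$ rows. The proof of Proposition 4 shows that the average risk tends to zero, so $\eta_0$ is the only possible limit.

**Constant label laws**  Suppose that $\eta_0$ and $\eta_1$ do not depend on $x$. By convexity, replacing $\eta$ by its $P$-average increases neither term in (2). For constant $\eta$, both terms are at most $u$ exactly when $\eta\ge e^{-u}\max\{\eta_0,e^{\ell}\eta_1\}$. This proves (3). In the introductory example, $e^\ell=5/3$, $e^J=\frac32+\frac12=2$ and $e^{R_\infty}=5$.

**Examples of fast and slow priors**  Let $\eta_0$ be a fair coin. Give the coin with bias $\frac12+u$ a prior density proportional to $\exp(-|u|^{-a})$, where $a>0$, and put $u_n=n^{-1/(a+2)}$. Restricting to $u\in[u_n,2u_n]$ and applying Jensen's inequality gives $\rho_n=O(n^{a/(a+2)})$.

Conversely, the set $|u|\le u_n$ has prior mass $O(\exp(-n^{a/(a+2)}))$. Outside it, concavity bounds the log likelihood ratio by $-nu_n^2$ with probability tending to one. This prior is therefore fast for $a<2$ and slow for $a>2$.

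## C Related work

**Coupled priors**  The closest work is Kobialka et al. (2026), from which we take the two predictives, the optimality gap, and the idea of mixing coupling strengths. Priors that interpolate between generative and discriminative learning go back at least to Lasserre et al. (2006). Cozman et al. (2003) and Liang & Jordan (2008) study the bias of generative fitting under misspecification. In these analyses, the bias is that of the joint KL minimizer. Hedging removes this bias, so the failure studied here has a different cause.

**Bayesian inconsistency**  The use of oscillating densities that average to a smooth one follows Barron et al. (1999). Grünwald & Langford (2007) prove inconsistency in classification with a posterior that moves through ever more complex models. Grünwald & van Ommen (2017) attribute such failures to mixtures that outperform every single model, which they call hypercompression. Our feature priors exploit this effect. In those two works, the conditional model is misspecified, and the predictive remains competitive in average log loss. Here the label prior is well specified, and the predictive fails in log loss itself. We are not aware of an earlier characterization of its limits under hedging.

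**Techniques**  The digit constraints in Lemma A.1 adapt additive secret sharing for monotone access structures (Ito et al., 1987; Benaloh & Leichter, 1988). Proposition 4 is an application of known ideas. It combines the averaging argument of Barron (1987) with priors that depend symmetrically on training and test features, as used by Catoni (2007).
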